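\documentclass[a4paper,12pt,oneside,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sign}{sign}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\MM}{\mathcal M}
\newcommand{\RR}{\mathcal R}
\newcommand{\TG}{T^{\mathrm G}}
\newcommand{\THK}{T^{\mathrm{HK}}}

\begin{document}

\title[A short proof of the existence of mixed memories]{A short proof of the existence of mixed memories in Hopfield networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hopfield model, dense Hopfield model, modern Hopfield model, spurious states, majority vote, exact retrieval.}

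\begin{abstract}
A Hopfield network with activation function $F$ stores $M$ independent uniform patterns in $\{-1,1\}^N$. For smooth $F$ with $F'>0$ on $(0,\infty)$, Gayrard constructed an explicit family of mixed memories. These are configurations built from a fixed odd number $n$ of patterns, whose overlaps converge almost surely to prescribed values. We prove this theorem, under the same hypotheses, in about a page, using one identity for majority votes with tie-breaking and the strong law of large numbers.

We also give a single short proof, with no loss in the constants, of her two theorems that these configurations are fixed points of the retrieval dynamics when $F(x)=x^p/p$, $p\geq 2$ is an integer, and $M$ is at most an explicit constant times $N^{p-1}/\ln N$. Her corresponding statement for exponential $F$ is proved for $n=1$ and shown to be false for every odd $n\geq 3$.
\end{abstract}

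\maketitle

\section{Introduction}

\subsection{Hopfield models}

A Hopfield network is a model of associative memory on the cube $\Sigma_N=\{-1,1\}^N$. Let $(\xi^\mu_i)_{i,\mu\geq1}$ be independent \emph{fair signs}, that is, uniform variables on $\{-1,1\}$. The network stores the \emph{patterns} $\xi^\mu=(\xi^\mu_i)_{i\leq N}$, $1\leq\mu\leq M=M(N)$, in the energy
\[
E_{N,M}(\sigma)=-\sum_{\mu=1}^M F\bigl(q_\mu(\sigma)\bigr),
\qquad
q_\mu(\sigma)=\frac1N\sum_{i=1}^N\xi^\mu_i\sigma_i,
\qquad \sigma\in\Sigma_N.
\]
Here $q_\mu(\sigma)$ is the \emph{overlap} of $\sigma$ with $\xi^\mu$. The \emph{activation function} $F$ is quadratic in the classical model \cite{Hop82}, a higher power in the dense model \cite{KH16}, and an exponential in the modern model \cite{DHLUV17}.

Such a network may also remember mixtures of its patterns. Amit, Gutfreund and Sompolinsky \cite{AGS85} found symmetric and asymmetric mixtures among the solutions of the mean-field equations of the classical model. The symmetric ones were treated rigorously in \cite{KP89} and \cite{BR90}. Gayrard \cite{Gay25} then constructed an explicit family of symmetric and asymmetric mixtures for general $F$, and studied their stability in the three models above. Her proof, which is the only one we know of, rests on a long analysis of Rademacher matrices.

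In this paper we give a short proof of her construction and of her stability theorems for the classical and dense models. We also show that her stability theorem for the modern model holds only for the patterns themselves.

\subsection{Main results}

The definitions below are those of \cite{Gay25}. The integer $n$ does not depend on $N$, the function $M(N)$ is non-decreasing, and $\sign(0)=0$.

\subsubsection{Mixed memories}

Let $m=(m_\mu)$ be a fixed deterministic vector with entries in $[-1,1]$ and finite support $V$. We take $N$ so large that $V\subset\{1,\dots,M\}$, and pad $m$ with zeros as $M$ grows. Set
\begin{equation}\label{eq:mix}
h_i(m)=\sum_{\mu\in V}\xi^\mu_iF'(m_\mu),\qquad
\xi_i(m)=\sign h_i(m),\qquad
\xi^{(N)}(m)=(\xi_i(m))_{i\leq N}.
\end{equation}
The smallest value that $|h_i(m)|$ can take is the \emph{margin}
\[
C_F(m)=\min_{x\in\{-1,1\}^V}\Bigl|\sum_{\mu\in V}x_\mu F'(m_\mu)\Bigr|.
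\]

\begin{definition}
The vector $\xi^{(N)}(m)$ is an \emph{$n$-mixed memory of type $F$} if it lies in $\Sigma_N$, if $|V|=n$, and if for each $\mu$, inside or outside $V$,
\[
\lim_{N\to\infty}q_\mu\bigl(\xi^{(N)}(m)\bigr)=m_\mu\quad\text{almost surely.}
\]
\end{definition}

A composition $n=n_1+\dots+n_\ell$ into positive integers is \emph{allowable} if $n_1,\dots,n_{\ell-1}$ are even and $n_\ell$ is odd. Given such a composition, put
\[
\alpha^{(s)}=2^{-s+1}\binom{s-1}{\lfloor (s-1)/2\rfloor},
\qquad
\gamma^{(k)}=\prod_{j=1}^k\alpha^{(n_j)},\quad 1\leq k\leq\ell.
\]
Choose disjoint \emph{blocks} $B_1,\dots,B_\ell\subset\{1,\dots,M\}$ with $|B_k|=n_k$. Choose also signs $\eta_\mu\in\{-1,1\}$, all equal to $1$ unless $F'$ is an odd function. Define
\begin{equation}\label{eq:m}
m_\mu=\eta_\mu\gamma^{(k)}\ \text{ for }\mu\in B_k,
\qquad
m_\mu=0\ \text{ for }\mu\notin V=B_1\cup\dots\cup B_\ell.
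\end{equation}
Let $\MM_{n,F}$ be the set of all vectors \eqref{eq:m} that come from an allowable composition satisfying
\begin{equation}\label{eq:S}
c_k:=2F'(\gamma^{(k)})-\sum_{j>k}n_jF'(\gamma^{(j)})>0,\qquad 1\leq k\leq \ell-1.
\end{equation}
We also write $c_\ell=F'(\gamma^{(\ell)})$. The main theorem is \cite[Theorem 1.2]{Gay25}, stated here together with her bound on the margin.

\begin{theorem}[Mixed memories of type $F$]\label{thm:mix}
Let $F$ be smooth with $F'>0$ on $(0,\infty)$, let $n$ be odd, and let $m\in\MM_{n,F}$. Then $\xi^{(N)}(m)$ is an $n$-mixed memory of type $F$, and $C_F(m)\geq\min_{k\leq\ell}c_k>0$.
\end{theorem}

\subsubsection{Mixed memories as fixed points}

Write $q_{\mu,i}(\sigma)=N^{-1}\sum_{j\neq i}\xi^\mu_j\sigma_j$. The gradient map and the Hopfield--Krotov map are given by
\begin{align*}
\TG_i(\sigma)&=\sign\sum_{\mu=1}^M\xi^\mu_iF'\bigl(q_{\mu,i}(\sigma)\bigr),\\
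\THK_i(\sigma)&=\sign\sum_{\mu=1}^M\Bigl[F\bigl(q_{\mu,i}(\sigma)+\xi^\mu_i/N\bigr)-F\bigl(q_{\mu,i}(\sigma)-\xi^\mu_i/N\bigr)\Bigr].
\end{align*}
The fixed points of $\THK$ in $\Sigma_N$ are the strict local minima of $E_{N,M}$. With $T$ denoting either map, let
\[
\RR_N(m)=\bigl\{T(\xi^{(N)}(m))=\xi^{(N)}(m)\bigr\}.
\]

\begin{theorem}[Classical and dense networks]\label{thm:poly}
Let $F(x)=x^p/p$ for an integer $p\geq2$, and put $\kappa_p=(2p-3)!!$. Let $T$ be $\TG$ or $\THK$; the two coincide if $p=2$. Let $n$ be odd and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $m\in\MM_{n,F}$ and
\[
M(N)\leq\frac{C_F(m)^2\,N^{p-1}}{2(2+\varepsilon)\,\kappa_p\ln N},
\]
then almost surely $\RR_N(m)$ occurs for all large $N$.
\item[(ii)] The constant $C_*=\inf\{C_F(m):m\in\MM_{n,F}\}$ is positive. If
\[
M(N)\leq\frac{C_*^2\,N^{p-1}}{2(2+n(p-1)+\varepsilon)\,\kappa_p\ln N},
\]
then almost surely $\bigcap_{m\in\MM_{n,F}}\RR_N(m)$ occurs for all large $N$.
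\end{enumerate}
\end{theorem}

The constants $C(m)$ and $C_p(m)$ of \cite{Gay25} are defined there as lower bounds for the margin (Propositions 2.7(iii) and 2.8(iii)). Theorem \ref{thm:poly} therefore contains Theorems 1.5 and 1.6 of that paper.

\begin{theorem}[Modern network]\label{thm:exp}
Let $F(x)=e^{N\beta x}$ with $\beta>0$. Then $\TG=\THK$. Let $m$ be given by \eqref{eq:m} for any allowable composition of an odd $n$. Then $m\in\MM_{n,F}$ for all large $N$, and the following holds.
\begin{enumerate}
\item[(i)] If $n=1$ and $M(N)\leq e^{N\min\{\beta,1/2\}(\ln2-\varepsilon)}$ for some $\varepsilon>0$, then almost surely $\RR_N(m)$ occurs for all large $N$.
\item[(ii)] If $n\geq3$, then $\limsup_N\PP(\RR_N(m))\leq 1/2$, whatever the growth of $M(N)$. Moreover, the probability that $\RR_N(m)$ occurs for all large $N$ is zero.
\end{enumerate}
\end{theorem}

Part (i) is the case $n=1$ of \cite[Theorem 1.7]{Gay25}. For $n\geq3$, that theorem asserts that the last probability in (ii) is one when $M$ obeys an exponential bound. This case is therefore false as stated. We locate the faulty step at the end of Section \ref{sec:exp}.

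We now compare the proofs. In \cite{Gay25}, Theorem \ref{thm:mix} takes up Sections 2 to 4. The sites are sorted into $2^n$ classes, whose sizes are controlled by an estimate from \cite{Gay92}. This leads to deterministic sums over the columns of a Rademacher matrix, which are evaluated case by case through a tree representation of that matrix. Permutations and signs need a further lemma. We keep one observation from that proof: under \eqref{eq:S}, the first block whose vote is not tied decides the sign of $h_i(m)$. We write it as an identity between random variables, \eqref{eq:lex} below. One symmetry then removes all terms but one, independence evaluates the remaining term, and the law of large numbers applies directly to the overlap. The matrices, the trees, the cases and the partition of the sites are not needed. In voting theory, passing a tied vote to a second body is known as lexicographic composition \cite{OP06}.

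For Theorem \ref{thm:poly} we use the customary split of the local field into signal and noise, followed by an exponential Chebyshev inequality; see \cite{MPRV87}, \cite{DHLUV17} and \cite{Gay25}. For $p\geq3$, the proof in \cite{Gay25} needs a truncation, a Curie--Weiss estimate, a local limit theorem, two bounds for different ranges of $M$, and an extra lemma for $\THK$. Our noise estimate is closer to the one in \cite[Theorem 1.2]{DHLUV17}, which concerns a single pattern and splits the moment generating function at a logarithmic threshold. An elementary inequality for $\cosh$ removes this split, and the mean value theorem lets us treat both maps at once.

Section \ref{sec:tools} deals with a single block. Section \ref{sec:site} proves Theorem \ref{thm:mix}, and Section \ref{sec:retrieval} proves Theorems \ref{thm:poly} and \ref{thm:exp}. No result of \cite{Gay25} is used.

\section{A preparatory lemma}\label{sec:tools}

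The number $\alpha^{(s)}$ is both the correlation of one voter with the majority and, for even $s$, the probability of a tie. These facts are classical; the first gives the symmetric solutions of \cite{AGS85}.

\begin{lemma}\label{lem:block}
Let $S=X_1+\dots+X_s$ be a sum of $s\geq1$ independent fair signs. Then $\E[X_1\sign S]=\alpha^{(s)}$. If $s$ is even, then also $\PP(S=0)=\alpha^{(s)}$.
\end{lemma}

\begin{proof}
We have $X_1S=1+R$, where $R$ is a sum of $s-1$ independent fair signs. The event $R\in\{0,1\}$ means that exactly $\lfloor(s-1)/2\rfloor$ of them are negative, so it has probability $\alpha^{(s)}$. Since $R$ is symmetric,
\[
\E[X_1\sign S]=\PP(R\geq0)-\PP(R\leq-2)=\PP(R\in\{0,1\}).
\]
If $s$ is even, then $R$ is odd and $\PP(S=0)=\PP(R=-1)=\PP(R\in\{0,1\})$.
\end{proof}

\section{Reduction to a single site}\label{sec:site}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Fix a site $i$ and put
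\[
X_\mu=\eta_\mu\xi^\mu_i,\qquad S_k=\sum_{\mu\in B_k}X_\mu,\qquad w_k=F'(\gamma^{(k)})>0.
\]
The $X_\mu$, $\mu\in V$, are independent fair signs. By the restriction on the $\eta_\mu$, we have $F'(m_\mu)=\eta_\mu w_k$ for $\mu\in B_k$. Hence $h_i(m)=\sum_kw_kS_k$.

Since $S_\ell$ is odd, there is a first index $k$ with $S_k\neq0$. If $k<\ell$, then $S_k$ is even, so $|S_k|\geq2$. Whether $k<\ell$ or $k=\ell$, we get
\begin{equation}\label{eq:dom}
h_i(m)\sign S_k\geq w_k|S_k|-\sum_{j>k}n_jw_j\geq c_k>0.
\end{equation}
This holds for all values of the $X_\mu$. It shows that $C_F(m)\geq\min_kc_k$, that $\xi_i(m)\in\{-1,1\}$, and that
\begin{equation}\label{eq:lex}
\xi_i(m)=\sum_{j=1}^\ell\mathbf 1_{\{S_1=\dots=S_{j-1}=0\}}\,\sign S_j.
\end{equation}

Now take any $k$ and any $\mu\in B_k$. Reversing all the signs in $B_k$ preserves the joint law, changes $X_\mu$ to $-X_\mu$, and leaves each term of \eqref{eq:lex} with $j\neq k$ unchanged. So only the term $j=k$ contributes to $\E[X_\mu\xi_i(m)]$. By independence of the blocks and Lemma \ref{lem:block},
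\[
\E[X_\mu\xi_i(m)]=\E[X_\mu\sign S_k]\prod_{j<k}\PP(S_j=0)=\prod_{j\leq k}\alpha^{(n_j)}=\gamma^{(k)}.
\]
Multiplying by $\eta_\mu$ gives
\begin{equation}\label{eq:mean}
\E[\xi^\mu_i\xi_i(m)]=m_\mu.
\end{equation}
This is also true for $\mu\notin V$, because $\xi^\mu_i$ is then independent of $\xi_i(m)$. Finally, for each $\mu$ the variables $\xi^\mu_i\xi_i(m)$, $i\geq1$, are bounded and i.i.d. By the strong law of large numbers, their average $q_\mu(\xi^{(N)}(m))$ tends to $m_\mu$ almost surely.
\end{proof}

\begin{remark}
Hoeffding's inequality \cite{Hoe63} says that the average of $N$ independent variables in $[-1,1]$ deviates from its mean by $\delta>0$ or more with probability at most $2e^{-N\delta^2/2}$. Thus \eqref{eq:mean} gives
\begin{equation}\label{eq:hoeff}
\PP\bigl(|q_\mu(\xi^{(N)}(m))-m_\mu|\geq\delta\bigr)\leq2e^{-N\delta^2/2}.
\end{equation}
By the Borel--Cantelli lemma, $q_\mu(\xi^{(N)}(m))-m_\mu$ still tends to zero almost surely if $m\in\MM_{n,F}$ and $\mu$ vary deterministically with $N$.
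\end{remark}

\begin{remark}
The converse of Theorem \ref{thm:mix}, proposed in \cite[Conjecture 1.4]{Gay25}, fails for $F(x)=x^2/2$ and $n=5$. Take $m=\frac18(5,3,3,1,1,0,\dots)$. The sum $8h_i(m)=5\xi_i^1+3\xi_i^2+3\xi_i^3+\xi_i^4+\xi_i^5$ is odd and so never vanishes. Hence, for $\mu\leq 5$, the mean $\E[\xi^\mu_i\xi_i(m)]$ is the probability that the sum of the other four terms is less than $8m_\mu$ in absolute value. For the weights $5$, $3$ and $1$ this happens in $10$, $6$ and $2$ cases out of $16$. So \eqref{eq:mean} holds, and $\xi^{(N)}(m)$ is a $5$-mixed memory. But $m\notin\MM_{5,F}$, since $\alpha^{(s)}\leq\frac12<\frac58$ for $s\geq2$.
\end{remark}

\section{Conditions for exact retrieval}\label{sec:retrieval}

Let $m\in\MM_{n,F}$ and $\sigma=\xi^{(N)}(m)$, and drop the argument $\sigma$ from $q_\mu$ and $q_{\mu,i}$. Let $\phi_N(x)$ be any positive multiple of $F'(x)$ if $T=\TG$, and of $F(x+1/N)-F(x-1/N)$ if $T=\THK$. Since $\xi^\mu_i=\pm1$, in both cases
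\begin{equation}\label{eq:split}
\sigma_iT_i(\sigma)=\sign\bigl(I^{(1)}_i+I^{(2)}_i\bigr),
\end{equation}
where
\[
I^{(1)}_i=\sum_{\mu\in V}\sigma_i\xi^\mu_i\,\phi_N(q_{\mu,i}),
\qquad
I^{(2)}_i=\sum_{\mu\leq M,\ \mu\notin V}\sigma_i\xi^\mu_i\,\phi_N(q_{\mu,i}).
\]
The patterns in $V$ determine $\sigma$. Conditionally on them, the variables $\sigma_j\xi^\mu_j$ with $\mu\notin V$ and $j\leq N$ are independent fair signs. So, conditionally,
\begin{equation}\label{eq:law}
I^{(2)}_i\text{ is a sum of $M-n$ independent copies of }X\phi_N(Q_N),
\end{equation}
where $NQ_N$ is a sum of $N-1$ independent fair signs and $X$ is a further independent fair sign.

\subsection{Proof of Theorem \ref{thm:poly}}

For both maps we can take
\begin{equation}\label{eq:mvt}
\phi_N(x)=y_N(x)^{p-1},\qquad |y_N(x)-x|\leq1/N,
\end{equation}
with a deterministic function $y_N$. For $\TG$, take $y_N(x)=x$. For $\THK$, apply the mean value theorem to $\frac N2[F(x+1/N)-F(x-1/N)]$. When $p=2$ this expression equals $x$, so the maps coincide. Note that $|y_N(x)|\leq1$ whenever $|x|\leq1-1/N$, and in particular at $x=q_{\mu,i}$ and $x=Q_N$.

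We need one lemma for each term in \eqref{eq:split}.

\begin{lemma}[Signal]\label{lem:signal}
With probability at least $1-2ne^{-\sqrt N/2}$,
\[
I^{(1)}_i\geq C_F(m)-3npN^{-1/4}\quad\text{for all }i\leq N.
\]
\end{lemma}

\begin{lemma}[Noise]\label{lem:noise}
If $0<t=t_N=o(\sqrt N)$, then
\[
\E\exp\bigl(-tI^{(2)}_i\bigr)\leq\exp\Bigl\{(\kappa_p+o(1))\frac{Mt^2}{2N^{p-1}}\Bigr\},
\]
where the term $o(1)$ does not depend on $m$, $i$ or $M$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:signal}]
By \eqref{eq:hoeff}, with the stated probability we have $|q_\mu-m_\mu|\leq N^{-1/4}$ for all $\mu\in V$. In that case $|y_N(q_{\mu,i})-m_\mu|\leq N^{-1/4}+2/N\leq3N^{-1/4}$ for all $\mu\in V$ and all $i$. The function $x^{p-1}$ is $p$-Lipschitz on $[-1,1]$. So $I^{(1)}_i$ is within $3npN^{-1/4}$ of $\sigma_ih_i(m)=|h_i(m)|\geq C_F(m)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
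Put $Y_N=y_N(Q_N)$ and $Z_N=\sqrt N\,Y_N$. By \eqref{eq:law}, the expectation in the lemma equals $[\E\cosh(tY_N^{p-1})]^{M-n}$. Comparing power series shows that $\cosh u\leq1+\frac12u^2\cosh u$. Since $|Y_N|^{p-1}\leq|Y_N|$, we obtain
\begin{equation}\label{eq:cosh}
\E\cosh(tY_N^{p-1})\leq1+\frac{t^2}{2N^{p-1}}\,\E W_N,
\qquad W_N=Z_N^{2p-2}\cosh\bigl(tZ_N/\sqrt N\bigr).
\end{equation}
By \eqref{eq:mvt} and the central limit theorem, $Z_N$ converges in law to a standard Gaussian $Z$. As $t/\sqrt N\to0$, the variable $W_N$ converges in law to $Z^{2p-2}$. Once $t\leq\sqrt N$, we have $W_N^2\leq K_p\cosh(3Z_N)$ for a constant $K_p$, and
\[
\E\cosh(3Z_N)\leq e^3\bigl[\cosh(3/\sqrt N)\bigr]^{N-1}\leq e^{3+9/2}.
\]
Hence the $W_N$ are uniformly integrable, and $\E W_N\to\E Z^{2p-2}=\kappa_p$. The lemma follows from \eqref{eq:cosh} and $1+x\leq e^x$.
\end{proof}

We can now prove the theorem. Fix $a,C>0$ and suppose that
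\[
C_F(m)\geq C,\qquad M\leq\frac{C^2N^{p-1}}{2a\kappa_p\ln N}.
\]
Take $\lambda=C-3npN^{-1/4}$ and $t=(2a/C)\ln N$. Markov's inequality and Lemma \ref{lem:noise} give
\[
\PP\bigl(I^{(2)}_i\leq-\lambda\bigr)\leq\exp\bigl\{-t\lambda+(a+o(1))\ln N\bigr\}=N^{-a+o(1)}.
\]
By \eqref{eq:split}, Lemma \ref{lem:signal} and a union bound over the sites,
\begin{equation}\label{eq:fail}
\PP\bigl(\RR_N(m)^c\bigr)\leq2ne^{-\sqrt N/2}+N^{1-a+o(1)}=N^{1-a+o(1)},
\end{equation}
uniformly over such $m$.

For (i), take $C=C_F(m)$ and $a=2+\varepsilon$. Then \eqref{eq:fail} is summable, and the Borel--Cantelli lemma applies.

For (ii), note that $C_F(m)$ depends only on the composition, and that $n$ has fewer than $2^n$ compositions. So $C_*$ is positive and independent of $M\geq n$. A vector \eqref{eq:m} is specified by a composition and an ordered list of $n$ signed indices, whence $|\MM_{n,F}|\leq(4M)^n=O(N^{n(p-1)})$. Take $C=C_*$ and $a=2+n(p-1)+\varepsilon$. The sum of \eqref{eq:fail} over $m\in\MM_{n,F}$ is then at most $N^{-1-\varepsilon+o(1)}$, and the Borel--Cantelli lemma applies again.\qed

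\subsection{Proof of Theorem \ref{thm:exp}}\label{sec:exp}

Both $F'(x)$ and $F(x+1/N)-F(x-1/N)$ are positive multiples of $\phi_N(x)=e^{N\beta x}$, so the two maps coincide. The numbers $\gamma^{(k)}$ are strictly decreasing, except that $\gamma^{(\ell)}=\gamma^{(\ell-1)}$ when $n_\ell=1$. For each $k<\ell$, the ratio $c_k/F'(\gamma^{(k)})$ therefore tends to $2$ or is equal to $1$. Thus \eqref{eq:S} holds for large $N$. For such $N$, the sign $\sigma_i$ is given by \eqref{eq:lex}, which involves neither $F$ nor $N$. In particular $q_\mu\to m_\mu$ almost surely, as in Section \ref{sec:site}.

\smallskip
(i) Here $I^{(1)}_i=e^{\beta(N-1)}$. By \eqref{eq:law}, $I^{(2)}_i$ is centred with variance $(M-1)[\cosh(2\beta)]^{N-1}$. Chebyshev's inequality and a union bound give
\[
\PP\bigl(\RR_N(m)^c\bigr)\leq NMe^{-(N-1)f(\beta)},\qquad f(\beta)=2\beta-\ln\cosh(2\beta).
\]
(The same rate appears in \cite[Lemma 1.8]{Gay25}.) The function $f$ is increasing and $f(\beta)\geq2\beta-2\beta^2$, so $f(\beta)\geq\min\{\beta,1/2\}$. Since $\ln2<1$, the bound is summable, and the Borel--Cantelli lemma applies.

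\smallskip
(ii) For distinct $\mu,\nu\in V$, the difference $N(q_\mu-q_\nu)=\sum_{i\leq N}\sigma_i(\xi^\mu_i-\xi^\nu_i)$ is a sum of bounded i.i.d.\ variables. They vanish with probability exactly $1/2$, so they are not constant. By the central limit theorem, the probability that the sum lies in a given bounded interval tends to zero. Also $q_\mu\to m_\mu\leq1/2$, because $n\geq3$. Consequently the following event $G_N$ has probability tending to one: there is $\mu^*\in V$ with
\[
q_{\mu^*}<1\qquad\text{and}\qquad \beta N(q_{\mu^*}-q_\nu)\geq\ln n\quad\text{for all }\nu\in V\setminus\{\mu^*\}.
\]

On $G_N$, let $i$ be the first site with $\sigma_i\xi^{\mu^*}_i=-1$. Then $Nq_{\mu^*,i}=Nq_{\mu^*}+1$ and $Nq_{\nu,i}\leq Nq_\nu+1$, so
\[
I^{(1)}_i\leq e^{\beta Nq_{\mu^*,i}}\Bigl(-1+\frac{n-1}{n}\Bigr)<0.
\]
Both $G_N$ and $i$ are determined by the patterns in $V$. Conditionally on those patterns, $I^{(2)}_i$ is symmetric by \eqref{eq:law}, so it is non-positive with probability at least $1/2$. By \eqref{eq:split},
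\[
\PP\bigl(\RR_N(m)^c\bigr)\geq\tfrac12\PP(G_N)\longrightarrow\tfrac12.
\]
This proves the first claim. By Fatou's lemma, the event that $\RR_N(m)$ occurs for all large $N$ has probability at most $1/2$. This event is invariant under finite permutations of the i.i.d.\ columns $(\xi^\mu_i)_{\mu\geq1}$, $i\geq1$. By the Hewitt--Savage law \cite{HS55}, every such event has probability $0$ or $1$. Its probability is therefore $0$.\qed

\begin{remark}
The simplest case of (ii) can be checked by hand. Let $M=n=3$, so that $\sigma$ is the sitewise majority of three patterns, and put $u_\mu=e^{\beta Nq_\mu}$. At a site where $\xi^1$ is outvoted, $T_i(\sigma)=\sigma_i$ requires $e^{2\beta}u_1<u_2+u_3$. Almost surely each pattern is outvoted somewhere once $N$ is large, and adding the three resulting inequalities gives $e^{2\beta}<2$. So for $\beta\geq\frac12\ln2$ the mixture is eventually never a fixed point.

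The step that fails in \cite{Gay25} is Lemma 5.6, where a single error factor is taken out of the signed sum $I^{(1)}_i$. Each term of that sum has its own factor $e^{\beta N(q_{\mu,i}-m_\mu)}$. The logarithms of these factors typically differ by an amount of order $\sqrt N$, so one pattern outweighs all the others.
\end{remark}

\end{document}
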